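# Eventification of sensors on compact manifolds: a universal construction and a topological classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** An event sensor reports changes. A consumer that queries it asynchronously receives the product, in a monoid, of the changes since the previous query. Zhang and Shell asked which sensors have event versions. This paper gives an answer for analog sensors whose readings form a compact connected Riemannian $m$-manifold $X$. At accuracy $\varepsilon$ we require boundedly many types of event, each moving the reading by $O(\varepsilon)$, that can follow the signal in any direction from every internal state. The designer chooses the finite set of internal states. Every such $X$ has an event sensor whose accumulated reports take $(m+9)\log_2(1/\varepsilon)+O_X(1)$ bits, and $m\log_2(1/\varepsilon)-O_X(1)$ bits are necessary. As $\varepsilon\to0$, reports of logarithmic length can form a group if and only if some nilmanifold maps to $X$ with image of finite index in the fundamental group. Events can be made to commute, or to tolerate losses, if and only if some torus does.

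## I. Introduction

A pixel of an event camera announces that its brightness has risen or fallen by one step. These announcements are convenient to handle. Any number of them can be summarized by a short count. A fall undoes a rise. Their order is immaterial, and losing one costs a single step of accuracy. All of this comes from the arithmetic of the line on which brightness is measured.

Robots also measure bearings, attitudes, joint configurations, and positions among obstacles. These live in spaces that may have no such arithmetic. Zhang and Shell [1] asked which sensors can nevertheless be *eventified*, and they identified a structure that supports asynchronous queries: a monoid of changes acting on the observations. Their algorithms test a monoid that has been supplied. They do not say when a good one exists, and even for a road with three lanes the authors found none that they could interpret consistently. They also leave continuous time to future work. We take up the following question:

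> Given only the space of an analog sensor's readings, does it have an event version, and which conveniences of the camera pixel can that version keep?

For compact manifolds, in the model of Section III, short summaries are always available. The other conveniences depend only on the homotopy type of the space, and we determine how.

### A. Related work

Our starting point is the monoidal variator of [1]. Triggering a report when a signal has moved far enough is known as send-on-delta sampling [2]. Zardini, Spivak, Censi, and Frazzoli [3] place level-crossing samplers in a compositional framework, and Jayanth et al. [4] generate events from inertial data on a Lie group. Our concern is different: we ask how events drawn from a bounded alphabet can be accumulated exactly in a small finite memory.

The closest mathematical results concern approximation by finite groups. Turing [5] showed that a compact connected Lie group approximable by finite groups is abelian. Benjamini, Finucane, and Tessera [6] showed that vertex-transitive graphs of large diameter have tori as scaling limits. They used the theorem of Breuillard, Green, and Tao [7], as one of our obstructions does. Those results constrain spaces that *are* limits of finite homogeneous objects. Here the signal space need only be an image of one, and the answer changes: $SO(3)$ has an event version with commuting events.

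Our tracking condition is a discrete relative of the Lipschitz quotients of Bates et al. [8]. It can also be read as freedom from gimbal lock, whose topology was studied by Gottlieb [9]. Le Donne and Pankka [10] proved that a closed manifold which is a Lipschitz quotient of $\mathbb R^k$ has a virtually abelian fundamental group. That is a continuous counterpart of the first half of our proof of Lemma 17. Our constructions with groups rely on Walsh's theorem on monotone maps [11]. The universal construction uses neither [7] nor [11].

### B. Organization and preview of results

Section II collects definitions and the outside results that we need. Section III defines event sensors for continuous signals (Definition 2). Section IV reduces their construction to that of a coarse device, which we call a guide. Section V builds a guide from three counters and obtains the universal result (Theorem 11). Section VI proves the two classification theorems.

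For a compact connected Riemannian manifold $X$, possibly with boundary, the outcome at fine accuracies is as follows. We say that $Z$ *spans* $X$ if some continuous map $Z\to X$ carries $\pi_1(Z)$ onto a subgroup of finite index in $\pi_1(X)$.

| Demand on the event sensor | Achievable exactly when | Result |
|---|---|---|
| Reports of $O(\log 1/\varepsilon)$ bits | always | Theorem 11 |
| Such reports, with invertible events | a nilmanifold spans $X$ | Theorem 20 |
| Commuting or loss-tolerant events, with or without short reports | a torus spans $X$ | Theorem 19 |

Section VII discusses limitations.

## II. Background: variators and signal spaces

**Definition 1** (monoidal variator [1]). A *monoidal variator* for a set $Y$ of observations is a monoid $D$ with a total right action on $Y$.

A *signal space* is a compact connected smooth Riemannian manifold $X$ of dimension $m\ge1$, possibly with boundary. Its path distance is $d$. Constants in $O(\cdot)$ may depend on $X$ and other fixed data, but never on $\varepsilon$, on the resolution $n$, or on the state of a device.

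A *nilmanifold* is a compact quotient $\Gamma\backslash N$ of a simply connected nilpotent Lie group by a discrete subgroup. Tori are the case of abelian $N$. We use three published results.

**Fact A** (Mal'cev theory; see [12]). Every finitely generated torsion-free nilpotent group is the fundamental group of a nilmanifold. For a nilmanifold $\Gamma\backslash N$, one can realize $N$ as a closed group of upper unitriangular matrices so that $\Gamma$ consists of integer matrices. The logarithms of elements of $\Gamma$ span the Lie algebra. Each subgroup of $\Gamma$ has a subnormal series with at most $\dim N$ cyclic factors.

**Fact B** (Walsh [11]). Let $f$ be a continuous map from a compact connected PL manifold of dimension at least three to a compact connected polyhedron. If $f$ is onto on fundamental groups, it is homotopic to a surjection with connected point-preimages.

Under such a surjection, the preimage of every connected set is connected.

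**Fact C** (Breuillard, Green, and Tao [7, Theorem 1.6]). For every $K'$ there is an integer $s$ with the following property. Let $A$ be a finite symmetric subset of a group, containing $1$, such that $A^2$ is covered by $K'$ left translates of $A$. Then there are a subgroup $G_0$ and a normal subgroup $H_0$ of $G_0$ such that $H_0\subseteq A^4$, the quotient $G_0/H_0$ is nilpotent of step at most $s$, and $A$ is covered by $s$ left cosets of $G_0$.

## III. Event sensors in continuous time

**Definition 2** (event sensor). Let $\varepsilon>0$ and $K\ge1$. An *$(\varepsilon,K)$-event sensor* for $X$ consists of a finite non-empty set $Y$ of observations, a set $E$ of at most $K$ total maps $Y\to Y$ called *events*, and a *reading* map $\rho:Y\to X$. For every $y\in Y$ we require:

1. *(locality)* $d(\rho(y\cdot e),\rho(y))\le K\varepsilon$ for all $e\in E$;
2. *(agility)* if $d(x,\rho(y))\le2\varepsilon$, then $d(x,\rho(y\cdot e))\le\varepsilon$ for some $e\in E$.

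Its *variator* is the monoid $D$ of maps generated by $E$.

The observations are the sensor's internal states, and several may share a reading. Locality says that an event means a small change wherever it is applied. Agility says that the sensor cannot get stuck.

**Definition 3** (eventification). An *eventification* of $X$ is a family of $(\varepsilon,K)$-event sensors, one for each sufficiently small $\varepsilon$, with a common $K$. It is *concise* if $\log|D|=O(\log 1/\varepsilon)$.

**Proposition 4.** Let $x:[0,\infty)\to X$ be continuous, and start an event sensor at $y_0$ with $d(\rho(y_0),x(0))\le\varepsilon$. Whenever its error reaches $2\varepsilon$, let it apply and emit an event that reduces the error to at most $\varepsilon$. Then:

1. The signal moves at least $\varepsilon$ between consecutive events, and a bounded time interval contains finitely many events.
2. Suppose a consumer knows $y_0$, queries at arbitrary times, and receives the product in $D$ of the events since its previous query. It knows the signal to within $2\varepsilon$ at every query.
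3. $|D|\ge c\,\varepsilon^{-m}$, where $c>0$ depends only on $X$.

*Proof.* Part 1 follows from the triangle inequality and uniform continuity. For part 2, the action of $D$ lets the consumer recover the sensor's observation exactly. A signal can travel to any point, so $\rho(y_0\cdot D)$ is $2\varepsilon$-dense. Comparing volumes gives part 3. ∎

Thus a report takes $\lceil\log_2|D|\rceil$ bits, however long the consumer waits, and no drift accumulates. In the language of [1], the device that outputs its latest reading is output simulatable modulo the delta relation followed by the monoid disaggregator.

**Example 1** (Compass). For a circle of length one, take $Y=\mathbb Z/n$ with $n=\lceil1/\varepsilon\rceil$ and evenly spaced readings. The events add $-4,\dots,4$.

**Example 2** (Lane sensor). Let $X=[-1,1]$ describe a car's position across a road. Wrapping the road into a cycle violates locality, which is the defect of the cyclic operator tried in [1]. Instead take $Y=\mathbb Z/4n$, the events of Example 1, and the reading
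$$\operatorname{tri}(b)=\operatorname{dist}(b,4n\mathbb Z)/n-1 .$$
Adding one means "left" on one half of $Y$ and "right" on the other. A single hidden bit has supplied a variator.

**Example 3** (Room with pillars). Let $X$ be a disk with several holes. Differencing the two coordinates does not satisfy Definition 2, because some strings of events lead into a pillar, where there is no reading. One may instead let $Y$ be a maximal $\varepsilon$-separated set, join points at distance at most $3\varepsilon$, and properly color the edges. The degree is bounded, so boundedly many colors suffice. Each color defines an involution, and these, with the identity, are the events. This works for any signal space, but the evident bound on $|D|$ is only $|Y|!$.

**Question 1.** Which signal spaces have a concise eventification?

It will help to replace $X$ by a more convenient space. A map $p:X'\to X$ is an *$L$-Lipschitz quotient* if it is $L$-Lipschitz and, for all $x'\in X'$ and $x\in X$, some point of $p^{-1}(x)$ lies within $L\,d(p(x'),x)$ of $x'$.

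**Lemma 5.** If $p:X'\to X$ is an $L$-Lipschitz quotient, each $(\varepsilon/L,K)$-event sensor for $X'$ yields an $(\varepsilon,K')$-event sensor for $X$ with the same variator. Here $K'$ depends only on $K$ and $L$.

*Proof.* Use the reading $p\circ\rho$, and take as events all products of at most $k=\lceil2L^2\rceil$ old events. Locality is clear. A target within $2\varepsilon$ of $p(\rho(y))$ has a preimage within $2L\varepsilon$ of $\rho(y)$. Cut a shortest path to this preimage into $k$ pieces of length at most $\varepsilon/L$, and apply agility once per piece. The final error is at most $\varepsilon/L$ in $X'$, and so at most $\varepsilon$ in $X$. ∎

Finite covers and smooth bundle projections of closed manifolds are Lipschitz quotients.

To remove a boundary, fix a collar $\partial X\times[0,1)$ and let $B^k$ be the open unit ball. Glue $(X\setminus\partial X)\times S^{k-1}$ to $\partial X\times B^k$ by $((b,t),\xi)\sim(b,t\xi)$. The result is a closed connected manifold $X^{(k)}$. Its projection to $X$ is locally either a product projection or $(b,v)\mapsto(b,|v|)$, so it is a Lipschitz quotient.

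The manifold $X^{(1)}$ is the double of $X$. For $k=3$, fixing $\xi$ gives a section $X\to X^{(3)}$. This section is onto on fundamental groups, because loops can avoid the codimension-three set $\partial X\times\{0\}$ and $S^2$ is simply connected.

## IV. Coarse and fine motion: guides

A bank of $m$ counters can steer a reading within a small patch. The difficulty arises at the edge of the patch. We will let a second device move and reshape the patch, so that any point just outside it can be brought inside in a few steps.

In this section $X$ is closed. Fix $\delta>0$ so small that, for every $x\in X$:

- $\exp_x$ is a 2-bi-Lipschitz diffeomorphism from the ball of radius $4\delta$ onto $B(x,4\delta)$;
- $d(x,\cdot)$ is convex along geodesics in $B(x,4\delta)$.

Put $\eta=\delta/100$, and fix a finite $(\eta/20)$-dense set of *anchors* $x_i$. None of these choices depends on $\varepsilon$.

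**Definition 6** (guide). A *guide* provides, for each large $n$, a finite non-empty state set $Q_n$ and $O(1)$ maps $Q_n\to Q_n$ called *moves*. Each state $q$ has a position $F(q)\in X$, an orthonormal frame $A(q):\mathbb R^m\to T_{F(q)}X$, and a *potential* $\psi_i(q)\ge0$ for each anchor. For some constant $c>0$:

- **(G1)** each move changes the position, the frame, and every potential by $O(1/n)$;
- **(G2)** $|\psi_i(q)-d(F(q),x_i)|\le\eta$;
- **(G3)** if $\psi_i(q)>\eta$, some move lowers $\psi_i$ by at least $c/n$.

Write $M_n$ for the monoid generated by the moves.

A guide need only be able to get near each anchor. It does not have to move in every direction.

**Lemma 7.** If $X$ has a guide, it has an eventification with $D=M_n\times(\mathbb Z/4n)^m$ and $n=O(1/\varepsilon)$.

*Proof.* Define
$$\omega(s)=\frac{s}{10}+2\max(s-6\eta,0),\qquad g_q(x)=\min_i\big[d(x_i,x)+\omega(\psi_i(q))\big].$$
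The patch at $q$ is $U_q=\{x:g_q(x)\le\delta\}$. The function $g_q$ is 1-Lipschitz, and a move changes it by $O(1/n)$.

*Step 1: if $g_q(x)>3\eta$, some move lowers $g_q(x)$ by at least $c/(10n)$.*

Let $i$ attain the minimum. By (G3) it suffices to show that $\psi_i(q)>\eta$. Suppose otherwise. Then $d(x_i,x)>2\eta$. Go a distance $2\eta$ from $x_i$ along a shortest path to $x$, and take an anchor $x_j$ within $\eta$ of that point. We have
$$d(x_j,x)\le d(x_i,x)-\eta,\qquad d(x_i,x_j)\le3\eta .$$
By (G2), $\psi_j(q)\le\psi_i(q)+5\eta\le6\eta$, so $\omega(\psi_j(q))\le\omega(\psi_i(q))+\eta/2$. Thus $j$ gives a smaller value than $i$, a contradiction.

*Step 2: only anchors with $\psi_i(q)\le13\eta$ can attain the minimum.*

Let $i$ attain it at some $x$, and take $x_j$ within $\eta$ of $F(q)$. Then $\omega(\psi_j(q))\le\eta/5$. Comparing $i$ with $j$ gives
$$2.1\,\psi_i(q)-12\eta\ \le\ \omega(\psi_i(q))\ \le\ d(x_i,x_j)+\eta/5\ \le\ \psi_i(q)+2.2\,\eta .$$
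Hence $\psi_i(q)\le13\eta$. For every anchor satisfying this bound, $d(x_i,F(q))\le14\eta$ and $\omega(\psi_i(q))\le16\eta$.

*Step 3: the patches are bi-Lipschitz cubes that vary slowly.*

Put $\chi_q(v)=\exp_{F(q)}(A(q)v)$ and fix a unit vector $\xi$. For an anchor with $\psi_i(q)\le13\eta$, the function
$$h(t)=d(x_i,\chi_q(t\xi))+\omega(\psi_i(q))$$
is convex on $[0,2\delta]$ and satisfies $t-14\eta\le h(t)\le t+30\eta$. In particular $h(0)\le30\eta$ and $h(50\eta)\ge36\eta$. By convexity, $h$ increases at rate at least $1/10$ on $[\delta/2,2\delta]$. Also $h<\delta$ on $[0,\delta/2]$, and $h(2\delta)>\delta$.

By Step 2, these three properties pass to $t\mapsto g_q(\chi_q(t\xi))$, and $U_q\subseteq B(F(q),2\delta)$. Therefore
$$U_q=\{\chi_q(t\xi):|\xi|=1,\ 0\le t\le R_q(\xi)\}$$
for a function $R_q$ with values in $(\delta/2,2\delta)$. Because of the rate $1/10$, a uniform change of size $\Delta$ in the radial function changes $R_q(\xi)$ by at most $10\Delta$. So the $R_q$ are uniformly Lipschitz in $\xi$, and a move changes them by $O(1/n)$.

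For $p\in[-1,1]^m$ define
$$\Phi_q(p)=\chi_q\big(\|p\|_\infty R_q(\xi)\,\xi\big),\qquad \xi=p/|p|,\qquad \Phi_q(0)=F(q).$$
The inner map has the form $p\mapsto a(p/|p|)\,p$, with $a$ Lipschitz and bounded away from $0$ and $\infty$. Such a map is Lipschitz, and its inverse has the same form. Hence the maps $\Phi_q:[-1,1]^m\to U_q$ are uniformly bi-Lipschitz bijections. A move changes $\Phi_q(p)$ by $O(1/n)$.

*Step 4: the sensor.*

Let $C$ be a common Lipschitz constant of the $\Phi_q$ for the norm $\|\cdot\|_\infty$, and put $n=\lceil C/\varepsilon\rceil$. Take
$$Y=Q_n\times(\mathbb Z/4n)^m,\qquad \rho(q,b)=\Phi_q(\operatorname{tri}(b_1),\dots,\operatorname{tri}(b_m)).$$
A *basic step* is a move of the guide or a change of one counter by $\pm1$. Each changes the reading by $O(\varepsilon)$.

Let $x$ be within $2\varepsilon$ of the current reading $\Phi_q(p)$. Then $g_q(x)\le\delta+2\varepsilon$. By Step 1, $O(1)$ moves reach a state $q'$ with $x\in U_{q'}$, say $x=\Phi_{q'}(p')$. Since $d(\Phi_{q'}(p),x)=O(1/n)$, we have $\|p-p'\|_\infty=O(1/n)$. A further $O(1)$ counter steps bring $p$ within $1/n$ of $p'$, and so bring the reading within $\varepsilon$ of $x$.

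Take as events all products of at most this bounded number of basic steps. They generate $M_n\times(\mathbb Z/4n)^m$. ∎

## V. Answering Question 1: three counters

The obvious guide walks along a finely subdivided graph in $X$. Its monoid can be very large. Walks from different starting states reach a junction at different times, so together they can record much of the input word. The next device forces them to forget it.

**Definition 8** (switchyard). A *switchyard* is a finite set $V$ of nodes, each having a *type* in $\{0,1,2\}$. The two letters of $\{0,1,2\}$ other than the type of $v$ are *live* at $v$. For each live letter $e$, there is a successor $v\cdot e$ of type $e$.

At resolution $n\ge2$, a state is a pair $(v,u)$. Here $u$ assigns to each live letter a counter in $\{0,\dots,n-1\}$, and the two counters sum to at most $n$. A letter $e$ acts as follows:

1. Every counter other than $u_e$ decreases by one, unless it is zero.
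2. If $e$ is live, $u_e$ increases by one.
3. If $u_e$ has reached $n$, the state *jumps* to $(v\cdot e,0)$.

The bound on the sum is preserved, because raising one counter either lowers the other or finds it at zero. In particular, when one counter reaches $n$ the other is zero.

**Lemma 9.** For a fixed switchyard, the three letters generate a monoid with $O(n^9)$ elements.

*Proof.* Fix a word $w$. Define three *reference counters* $c_0,c_1,c_2$, starting at zero. The letter $e$ raises $c_e$ by one unless it equals $n$, and lowers each of the others by one unless it is zero. These counters depend only on the word. Every run on $w$, from any initial state, has two properties.

**(a)** If $e$ is live and $e'\ne e$, then $u_e+c_{e'}\le n$. This includes the instant when $u_e$ reaches $n$.

The inequality holds initially and after a jump. A letter that raises one term either lowers the other or finds it at zero, and neither term exceeds $n$.

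**(b)** If $e$ is live, then $u_e\ge c_e$, with equality from the first jump onward.

This holds initially, and between jumps both counters obey the same monotone rule. At a jump along a letter, (a) shows that the other two reference counters are zero. Those two letters are exactly the live ones at the new node.

Call $w$ *calm* if no reference counter reaches $n$ while it is read. We count the maps given by calm words first. By (b), no run on a calm word jumps twice.

Let $\sigma_e(t)$ be the number of letters $e$, minus the number of other letters, among the first $t$ letters of $w$. Put $\mu_e=\max_{t\ge0}\sigma_e(t)$, so that $0\le\mu_e<n$. If jumps are ignored, a live counter with initial value $u_e$ has value
$$\max\big(u_e+\sigma_e(t),\,c_e(t)\big)$$
at time $t$, by induction on $t$. It therefore reaches $n$ if and only if $u_e+\mu_e\ge n$.

At most one of the two live counters does so. When the first reaches $n$, the other is zero. It then equals its reference counter and follows it thereafter, so it stays below $n$.

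Thus the three numbers $\mu_e$ determine, for each initial state, whether it jumps and along which letter. The final counters are determined by the further six numbers $c_e(|w|)$ and $\max(\sigma_e(|w|),-n)$. All nine integers lie in $[-n,n]$. Calm words therefore give $O(n^9)$ maps.

If $w$ is not calm, write $w=w'ew''$, where $w'$ is calm and $c_e$ reaches $n$ at the displayed letter. A run in which $e$ is live at that moment jumps, by (b). In any other run both counters are zero after that letter, by (a). So $w'e$ takes every state to a state $(v',0)$ with $v'$ of type $e$. This map is determined by $e$ and the three numbers $\mu$ belonging to $w'$.

By (b), the live counters now equal the reference counters, and they continue to do so. The effect of $w''$ on the states $(v',0)$ is therefore determined by a map on nodes and the three final reference counters. Such words give at most $3n^3(n+1)^3|V|^{|V|}$ maps. ∎

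**Lemma 10.** Every closed oriented signal space has a guide whose states and moves are those of a switchyard.

*Proof.* Put $\zeta=\eta/20$. Call two anchors neighbors if their distance is at most $3\zeta$. Choose $k\ge1$ and, for each anchor $j$, a surjection $N_j$ from $\{0,1\}^k$ onto its neighbors.

*The switchyard.* A node is a triple $v=(j,t,\beta)$, consisting of an anchor index, a type, and a bit string of length less than $k$. Its *place* is $P(v)=x_j$. The live letter $e=t+1+b\pmod3$, for $b\in\{0,1\}$, leads to
$$(j,\,e,\,\beta b)\quad\text{if }|\beta b|<k,\qquad\qquad (N_j(\beta b),\,e,\,\text{empty string})\quad\text{otherwise}.$$
So a walk spells out a neighbor one bit at a time, and then goes there.

*Potentials on nodes.* Fix an anchor $x_i$. Any other anchor either is a neighbor of $x_i$ or has a neighbor at least $\zeta$ closer to $x_i$. To find that neighbor, go $2\zeta$ along a shortest path and take the nearest anchor.

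From a node $v$ we may thus finish the current bit string and then approach $x_i$. This gives a walk to a node placed at $x_i$, all of whose places are within $d(P(v),x_i)+3\zeta$ of $x_i$. Let $\ell_0\ge1$ bound the lengths of these finitely many walks, and put $\kappa=\zeta/\ell_0$. Define
$$h_i(v)=\min\ \max_t\big[d(P(v_t),x_i)+\kappa t\big],$$
where the minimum is over walks $v=v_0,v_1,\dots$ ending at a node placed at $x_i$.

Then $0\le h_i(v)-d(P(v),x_i)\le4\zeta$. If $P(v)\ne x_i$, the next node on an optimal walk has value at most $h_i(v)-\kappa$. Increase each value by less than $\kappa$ so that $h_i$ becomes injective. Now $0\le h_i(v)-d(P(v),x_i)\le5\zeta$, and every node not placed at $x_i$ still has a successor of smaller value.

*The guide.* Choose a positively oriented orthonormal frame at the place of each node. Join it to the frame of each successor by a Lipschitz path of frames, parametrized by $[0,1]$, that lies over a shortest path.

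Consider a state $(v,u)$ with live letters $e,e'$, named so that $u_e\ge u_{e'}$. Its position and frame are those at parameter $(u_e-u_{e'})/n$ on the path toward $v\cdot e$. Its potentials are
$$\psi_i(v,u)=\Big(1-\frac{u_e+u_{e'}}n\Big)h_i(v)+\frac{u_e}n\,h_i(v\cdot e)+\frac{u_{e'}}n\,h_i(v\cdot e').$$
These formulas agree immediately before and after a jump, so (G1) holds. The position and the three places involved are within $3\zeta$ of $P(v)$, so (G2) holds with error at most $11\zeta$.

For (G3), suppose $\psi_i(v,u)>\eta$. Then $P(v)\ne x_i$, since otherwise $\psi_i\le8\zeta$. Apply the live letter whose successor has the smaller value of $h_i$. This transfers weight $1/n$ to that successor. The weight comes from the other successor if its counter is positive, and from $v$ otherwise. Both have strictly larger values. So $\psi_i$ falls by at least $c/n$, where $c$ is the least gap between two values of any $h_i$. ∎

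**Theorem 11** (universal eventification). Every $m$-dimensional signal space $X$ has an eventification with
$$\log_2|D|\le(m+9)\log_2(1/\varepsilon)+O(1).$$
Every eventification of $X$ has $\log_2|D|\ge m\log_2(1/\varepsilon)-O(1)$.

*Proof.* Pass, as needed, to the double and then to the orientation cover. By Lemma 5, we may thus assume that $X$ is closed and oriented, with $m$ unchanged. Lemmas 7, 9, and 10 give the upper bound. Proposition 4 gives the lower bound. ∎

**Example 4** (Room with pillars, revisited). Any fixed room has an event position sensor whose reports take $11\log_2(1/\varepsilon)+O(1)$ bits. The number of pillars affects only the constants.

## VI. Well-behaved events: undoing, reordering, and loss

A switchyard is sensitive to the order of its letters, and its moves cannot be undone. We now determine when such defects can be avoided.

**Definition 12.** An eventification is *reversible* if its variators are groups, and *commutative* if they are commutative. It is *loss-tolerant* if
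$$d\big(\rho(y\cdot ew),\rho(y\cdot w)\big)\le K\varepsilon$$
for every observation $y$, event $e$, and string of events $w$.

Under loss tolerance, a consumer that misses $k$ events suffers an extra error of at most $kK\varepsilon$ at all later times. Commutativity implies loss tolerance, by locality and the identity $y\cdot ew=y\cdot we$.

**Question 2.** Which signal spaces have commutative or loss-tolerant eventifications? Which have concise reversible ones?

Concision matters in the second part, since Example 3 always supplies a reversible eventification.

**Definition 13** (spanning). A connected manifold $Z$ *spans* $X$ if there is a continuous $f:Z\to X$ such that $f_*\pi_1(Z)$ has finite index in $\pi_1(X)$.

### A. Constructions

**Lemma 14.** If a nilmanifold spans $X$, then $X$ has a concise reversible eventification. If a torus spans $X$, the variators may be taken to be abelian groups.

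*Proof.* Let $f:Z\to X$ be a spanning map.

*Step 1: reductions.* Each replacement of $X$ below is permitted by Lemma 5. Passing to a finite cover makes $f$ onto on fundamental groups. If there is a boundary, pass to $X^{(3)}$ and compose $f$ with the section.

Next, let $\nu$ be the normal bundle of $X$ in a Euclidean space, and let $\Sigma$ be the unit sphere bundle of $\nu\oplus\mathbb R^3$. It has a section and simply connected fibers. The bundle $T\Sigma\oplus\mathbb R$ is pulled back from the trivial bundle $TX\oplus\nu\oplus\mathbb R^3$, so $\Sigma\times S^1$ is parallelizable. Replace $X$ by $\Sigma\times S^1$ and $Z$ by $Z\times T^3$. Map $Z$ through the section, and map $T^3$ to $S^1$ by a coordinate projection.

Now $X$ is closed and has a global orthonormal frame field, $\dim Z\ge3$, and $f_*$ is onto. By Fact B, we may assume that $f$ is surjective and that preimages of connected sets are connected. Write $Z=\Gamma\backslash N$, with the metric induced by a left-invariant Riemannian metric on $N$.

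*Step 2: potentials.* Take $\eta$ and the anchors as in Section IV. Choose a smooth $F:Z\to X$ within $\eta/8$ of $f$, and points $z_i\in f^{-1}(x_i)$.

For $z\in Z$, consider the preimage under $f$ of the open ball about $x_i$ of radius $d(f(z),x_i)+\eta/8$. It is open and connected. So it contains a smooth path from $z$ to $z_i$, along which
$$d(F(\cdot),x_i)\le d(F(z),x_i)+3\eta/8 .$$
Preceded by a short segment, the same path serves all points near $z$, with $\eta/2$ in place of $3\eta/8$. By compactness, such paths can be chosen with a common length bound $\ell_0\ge1$.

Put $\kappa=\eta/(2\ell_0)$ and
$$\psi_i(z)=\inf_\gamma\ \max_t\big[d(F(\gamma(t)),x_i)+\kappa t\big],$$
where $\gamma$ ranges over 1-Lipschitz paths from $\gamma(0)=z$ to $z_i$. These functions satisfy (G2). Prepending a shortest path shows that they are $L$-Lipschitz, where $L=\operatorname{Lip}(F)+\kappa$.

Suppose $\psi_i(z)>\eta$. Since $\psi_i(z_i)\le\eta/8$, we have $d(z,z_i)\ge7\eta/(8L)$. For $0<t\le7\eta/(8L)$, follow for time $t$ a path whose cost is within $\kappa t/2$ of the infimum. This yields a point $z'$ with
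$$d(z,z')\le t,\qquad\psi_i(z')\le\psi_i(z)-\kappa t/2.\tag{1}$$

*Step 3: moves.* Realize $N$ by $k\times k$ matrices as in Fact A. Choose a basis $B_1,\dots,B_r$ of its Lie algebra consisting of integer matrices with entries divisible by $k!$. Let $\Gamma_n$ be generated by $\Gamma$ and the matrices $\exp(B_j/n)$, and put $Q_n=\Gamma\backslash\Gamma_n\subseteq Z$.

A *step* is right multiplication by some $\exp(\pm B_j/n)$. It moves each point by $O(1/n)$. The map $(t_j)\mapsto\prod_j\exp(t_jB_j)$ is a diffeomorphism near zero. Rounding its coordinates gives a constant $C$ with the following property. For each fixed $a$ and all large $n$, a point within $a/n$ of $q\in Q_n$ lies within $C/n$ of a state reachable from $q$ in at most $C(a+1)$ steps.

Fix $a$ with $\kappa a/2\ge LC+1$, and let the moves be the products of at most $C(a+1)$ steps. Inequality (1), with $t=a/n$, gives (G3). Taking frames from the global frame field gives (G1). We have a guide.

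*Step 4: its size.* Multiplying each $(i,j)$ entry by $n^{j-i}$ is a conjugation, and it embeds $\Gamma_n$ in the integer unitriangular group. Let $\Lambda$ be the kernel of this embedding followed by reduction modulo $n^k$. It has index at most $n^{k^3}$ in $\Gamma_n$, and its elements are integer matrices even before conjugation.

The integer matrices in $N$ form a lattice containing $\Gamma$ with some finite index $h$. Consider the subgroup generated by the $h!$-th powers of elements of $\Lambda$. It is normal in $\Gamma_n$ and lies in $\Gamma$, so it acts trivially on $Q_n$. By Fact A, its index in $\Lambda$ is at most $(h!)^r$.

Thus $Q_n$ is finite and $M_n$ is a group of order $O(n^{k^3})$. It is abelian if $N$ is. Lemma 7 completes the proof. ∎

### B. Obstructions

**Lemma 15.** For each signal space there is $\lambda>0$ such that:

1. Loops of length at most $4\lambda$ are null-homotopic.
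2. If a map from the vertices of a finite simplicial complex to $X$ sends adjacent vertices within $\lambda$ of one another, it extends continuously. The image of each edge can be taken homotopic, relative to its ends, to a shortest path.

*Proof.* Embed $X$ smoothly in Euclidean space as a retract of a neighborhood. Extend the vertex map affinely and then retract. For small $\lambda$, every simplex stays in the neighborhood, whatever its dimension. By the Lebesgue number lemma, for small $\lambda$ the image of an edge and any shortest path between its ends lie in one contractible coordinate patch. The same holds for any loop of length at most $4\lambda$. ∎

Consider an event sensor with $K\varepsilon\le\lambda$. For an observation $y$ and a word $w$, join the successive readings by shortest paths to obtain a path $\gamma(y,w)$.

Since $Y$ is finite, there is an observation $y_0$ that can be reached again from every observation reachable from it. Let $H$ be the set of words with $y_0\cdot w=y_0$. Then
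$$\varphi:H\to\pi_1(X,\rho(y_0)),\qquad\varphi(w)=[\gamma(y_0,w)]$$
is a monoid homomorphism.

**Lemma 16.** There is a finite set $T$ with $\pi_1(X)=\varphi(H)\,T$.

*Proof.* Cut a rectifiable loop $\alpha$ at $\rho(y_0)$ into arcs of length at most $\varepsilon$. Agility gives a word $w$ whose successive readings are within $\varepsilon$ of the successive division points. The resulting quadrilaterals have perimeter at most $(K+3)\varepsilon\le4\lambda$. So $\alpha$ is homotopic to $\gamma(y_0,w)$ followed by a shortest path from $\rho(y)$ to $\rho(y_0)$, where $y=y_0\cdot w$.

Fix a word $b_y$ leading from $y$ to $y_0$. Then $\varphi(wb_y)^{-1}[\alpha]$ depends only on $y$, and there are finitely many $y$. ∎

**Lemma 17.** If $X$ has a loss-tolerant eventification, a torus spans $X$.

*Proof.* Take $\varepsilon$ small. For $u,v\in H$, consider the rectangular array of readings
$$\rho(y_0\cdot u_{\le a}\,v_{\le b}),\qquad0\le a\le|u|,\quad0\le b\le|v|,$$
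where the subscripts denote prefixes. Neighboring entries are within $K\varepsilon$, by locality in one direction and loss tolerance in the other. So the boundary of the array is null-homotopic. Consequently,
$$\text{the loop through the points }\rho(y_0\cdot u_{\le a}\,v)\text{ represents }\varphi(v)^{-1}\varphi(u)\varphi(v).\tag{2}$$

This loop has length at most $K\varepsilon|u|$, whatever $v$ is. Only finitely many homotopy classes contain loops that short. With Lemma 16, it follows that each $\varphi(u)$ has finitely many conjugates in $\pi_1(X)$.

The group $P$ generated by $\varphi(H)$ has finite index in $\pi_1(X)$, so finitely many elements $\varphi(u)$ generate it. Their centralizers have finite index, and hence so does the center of $P$. By Schur's theorem, a group whose center has finite index has a finite commutator subgroup. There is therefore a surjection $\theta:P\to\mathbb Z^r$ with finite kernel. The number $r$ depends only on $X$, since it is the rank of a free abelian subgroup of finite index in $\pi_1(X)$.

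If $r=0$, a constant map from a circle suffices. Otherwise choose $w_1,\dots,w_r\in H$ with the vectors $\theta\varphi(w_j)$ linearly independent. Since $D$ is finite, we may replace these words by powers so that each is idempotent in $D$ and has length at least three. For $0\le a_j\le|w_j|$, put
$$f(a_1,\dots,a_r)=\rho\big(y_0\cdot w_1(w_1)_{\le a_1}\cdots w_r(w_r)_{\le a_r}\big).$$
By idempotence, the values $a_j=0$ and $a_j=|w_j|$ give the same reading. So $f$ is defined on the discrete torus $\prod_j\mathbb Z/|w_j|$.

Increasing one coordinate inserts one event. Adjacent vertices of the standard triangulation therefore have images within $rK\varepsilon$. For small $\varepsilon$, Lemma 15 extends $f$ to $T^r$.

By (2), the $j$-th coordinate circle maps to a conjugate of $\varphi(w_j)$ in $P$. Hence $\theta(f_*\pi_1(T^r))$ has finite index in $\mathbb Z^r$, and $T^r$ spans $X$. ∎

**Lemma 18.** Fix $K$. Suppose that, for arbitrarily small $\varepsilon$, the space $X$ has an $(\varepsilon,K)$-event sensor whose variator is a group of order at most $\varepsilon^{-K}$. Then a nilmanifold spans $X$.

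*Proof.* Add the identity and the inverses of all events, and call the enlarged set $S$. It has at most $2K+1$ elements, each moving readings by at most $K\varepsilon$. Words, $H$, and $\varphi$ now refer to $S$.

*Step 1: nilpotent structure.* We follow the growth argument of [7, Theorem 1.13]. For small $\varepsilon$, there are at least $\frac15\log_5(1/\varepsilon)$ radii
$$r=5^j\lceil\varepsilon^{-1/4}\rceil\le\varepsilon^{-1/2},\qquad j\ge0 .$$
The product of the ratios $|S^{5r}|/|S^r|$ over these radii is at most $\varepsilon^{-K}$. So one ratio is at most $5^{5K}$. Fix that radius.

Take a maximal disjoint family of sets $xS^r$ with $x\in S^{4r}$. It has at most $5^{5K}$ members, and the corresponding sets $xS^{2r}$ cover $S^{4r}$. Fact C, applied to $S^{2r}$, gives $G_0$, a normal subgroup $H_0\subseteq S^{8r}$ of $G_0$, and a bound $s$ depending only on $K$.

The sets $S^jG_0$ grow strictly until they fill $D$. Since $2r\ge s$ for small $\varepsilon$, and $S^{2r}$ meets at most $s$ cosets, $G_0$ has index at most $s$.

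Choose a representative $t(g)\in S^s$ of each right coset $G_0g$, with $t(1)=1$. Consider the Schreier elements
$$t(g)\,e\,t(ge)^{-1},\qquad g\in D,\ e\in S.$$
They lie in $G_0\cap S^{2s+1}$, and there are at most $k=s\lceil2K+1\rceil$ of them. Let $\Lambda$ be the free nilpotent group of rank $k$ and step $s$. Sending its generators onto these elements, with repetitions if needed, defines a homomorphism $\theta:\Lambda\to G_0/H_0$. The group $\Lambda$ does not depend on $\varepsilon$.

*Step 2: a map from a nilmanifold.* Choose a representative of each coset of $H_0$ in $G_0$, taking $1$ for $H_0$ itself. For $\ell\in\Lambda$, put $R(\ell)=\rho(y_0\cdot g)$, where $g$ is the representative of $\theta(\ell)$. Two elements of a coset differ by a right factor in $S^{8r}$. Therefore
$$d\big(R(\ell),\rho(y_0\cdot g)\big)=O(\sqrt\varepsilon)\quad\text{for every }g\in\theta(\ell).\tag{3}$$
In particular, right multiplication by a generator changes $R$ by $O(\sqrt\varepsilon)$.

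Free nilpotent groups are torsion-free. By Fact A, we can fix a triangulated nilmanifold with fundamental group $\Lambda$. In its universal cover $\tilde Z$, choose representatives $v_0,v_1,\dots$ of the finitely many vertex orbits, and send each vertex $\ell v_j$ to $R(\ell)$.

If $\ell v_j$ and $\ell'v_{j'}$ are adjacent, $\ell^{-1}\ell'$ lies in a fixed finite set. Their images are thus $O(\sqrt\varepsilon)$ apart. The assignment is invariant under $\ker\theta$, which has finite index. For small $\varepsilon$, Lemma 15 gives a continuous map $f:Z\to X$ from the nilmanifold $Z=\ker\theta\backslash\tilde Z$.

*Step 3: finite index.* Let $w=e_1\cdots e_p$ equal $1$ in $D$, and put $g_j=e_1\cdots e_j$. The product of the Schreier elements $t(g_{i-1})\,e_i\,t(g_i)^{-1}$ over $i\le j$ is $g_jt(g_j)^{-1}$. Let $\ell_j\in\Lambda$ be the corresponding product of generators.

Then $\ell_p\in\ker\theta$. By (3), each $R(\ell_j)$ is within $O(\sqrt\varepsilon)$ of $\rho(y_0\cdot g_j)$. Join successive vertices $\ell_jv_0$ by edge paths of bounded length. This gives a loop in $Z$. Up to homotopy, its image and $\gamma(y_0,w)$ bound a ladder whose cells have perimeter $O(\sqrt\varepsilon)$. Hence $\varphi(w)\in f_*\pi_1(Z)$.

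For each element of $D$ fixing $y_0$, choose one word representing its inverse. Every $u\in H$ then has a word $\bar u$ in this finite list with $u\bar u=1$ in $D$. So $\varphi(u)\in f_*\pi_1(Z)\,\varphi(\bar u)^{-1}$. By Lemma 16, finitely many cosets of $f_*\pi_1(Z)$ cover $\pi_1(X)$. ∎

### C. Answering Question 2

**Theorem 19** (reordering and loss). For a signal space $X$, the following are equivalent:

1. $X$ has a concise eventification whose variators are abelian groups.
2. $X$ has a commutative eventification.
3. $X$ has a loss-tolerant eventification.
4. A torus spans $X$.

*Proof.* The implication $1\Rightarrow2$ is immediate, and $2\Rightarrow3$ was noted after Definition 12. Lemma 17 gives $3\Rightarrow4$, and Lemma 14 gives $4\Rightarrow1$. ∎

**Theorem 20** (undoing). A signal space has a concise reversible eventification if and only if a nilmanifold spans it. If none does, every reversible eventification satisfies
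$$\frac{\log|D|}{\log(1/\varepsilon)}\longrightarrow\infty\qquad\text{as }\varepsilon\to0 .$$

*Proof.* Lemma 14 gives sufficiency. If the ratio stays bounded along some sequence $\varepsilon\to0$, enlarge $K$ and apply Lemma 18. ∎

**Example 5** (Attitude and bearing). The spaces $SO(3)$ and $S^2$ have finite fundamental groups, so a circle spans each of them by a constant map. Although rotations do not commute, there is a concise event attitude sensor whose events do. It has no drift, and each lost event costs $O(\varepsilon)$.

**Example 6** (Room with pillars, once more). A room with $h$ pillars has a free fundamental group of rank $h$. For $h\le1$, a circle spans it. For $h\ge2$, the group has no nilpotent subgroup of finite index. A second pillar therefore rules out loss tolerance, and it forces a concise sensor to use irreversible events.

**Example 7** (Heisenberg manifold). The quotient of the real $3\times3$ unitriangular group by its integer points spans itself. Its fundamental group has no abelian subgroup of finite index. It has a concise reversible eventification but no commutative one, so the three classes in Section I are distinct.

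**Example 8** (Arm with a forbidden region). The fundamental group alone does not decide Question 2. Consider an arm with three revolute joints, and let $X$ be $T^3$ with a small open ball removed. Then $\pi_1(X)=\mathbb Z^3$, yet no nilmanifold spans $X$.

Suppose $\Gamma\backslash N$ did. By Mal'cev's extension theorem [12], the induced homomorphism $\Gamma\to\mathbb Z^3$ extends to a Lie homomorphism $h:N\to\mathbb R^3$. It is surjective, so exponentiating a linear section gives a continuous section $\sigma$ of $h$. The lift $\tilde f:N\to\mathbb R^3$ of the spanning map is a bounded distance from $h$, because their difference is $\Gamma$-invariant.

Thus $\tilde f\circ\sigma$ is a bounded distance from the identity of $\mathbb R^3$. By Brouwer's theorem it is onto. This is impossible, since it misses the lifts of the removed ball.

## VII. Summary and Outlook

Within Definition 2, every sensor whose readings form a compact connected manifold has an event version. It follows continuous signals, answers asynchronous queries without drift, and has reports only $9\log_2(1/\varepsilon)+O(1)$ bits longer than an absolute reading. Topology determines what more can be asked. Concise reports can be invertible exactly when a nilmanifold spans the signal space. Events can survive reordering or loss exactly when a torus does.

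The model matters to these conclusions. The obstructions use locality and agility at *every* observation, so they do not apply to a device that may fail after an unexpected string of events. The constructions use hidden state, and their constants, including the number of event types, can be very large.

Three questions remain. We do not know the least number that can replace $9$ in Theorem 11. The lower bound in Theorem 20 is only superlogarithmic, and the true cost may be a power of $1/\varepsilon$ bits. Finally, we have not classified the spaces that admit concise eventifications when the observations must be the points of an $\varepsilon$-net, with no hidden state.
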